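# The price of unknown degrees for mixed-membership confidence intervals in weak Gaussian multilayer networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multilayer degree-corrected mixed-membership model, Xie and Huang obtain confidence sets for the membership of a vertex that are as small as if the parameters of all other vertices were known. We determine how weak the layers can be before this becomes impossible. We consider $n$ vertices in finitely many separated membership classes, $m$ layers with $(\log n)^4\ll m\ll n^2$, and Gaussian edge weights of variance $n/\delta$.

If $\delta\to\infty$ at any rate, a polynomial-time interval has the oracle length. If $\delta$ is fixed, no uniformly valid interval can guarantee that length. For independent degrees from a finitely supported law and a common block matrix, we find the shortest valid length exactly, for all but countably many $\delta$. This length can jump by an arbitrarily large factor as $\delta$ varies.

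We also reduce the polynomial-time version of the question to estimating the degrees of one layer. Assuming the conjectured optimality of approximate message passing in the spiked Wigner model, we obtain examples in which the oracle length is nearly attainable, while every valid polynomial-time interval is longer by an arbitrarily large factor.

## 1 Introduction

A multilayer network records several sets of relations among the same vertices. A common modelling choice gives each vertex one latent profile throughout, together with a new activity level, or degree parameter, in every layer [1, 9]. Applied to the mixed-membership model of [10], this gives the multilayer degree-corrected mixed-membership (ML-DCMM) model.

Xie and Huang [24] developed vertex-wise inference for this model. They start from an oracle problem in which only the profile and degrees of one vertex are unknown. Their theorems give the oracle covariance for a spectral plug-in posterior and for its Gaussian variational approximation. Thus neither the unknown parameters of the other vertices nor the need for a fast algorithm costs anything at first order. Their edge family is fixed, so each layer alone determines the parameters consistently. They leave open what pooling can achieve when single layers are too weak for this.

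We answer that question for Gaussian weights, one of the families they allow. A vertex is best located through its edges to the vertices that are most active in each layer. Pooling reveals the memberships of the other vertices, but it need not reveal which of them are active in a given layer. We compute the resulting loss.

Let $\delta$ be $n$ divided by the edge variance. Under the separation conditions of Assumption 1, and for $(\log n)^4\ll m\ll n^2$, we prove the following.

1. **The threshold.** The oracle covariance is attained in polynomial time whenever $\delta\to\infty$. It cannot be guaranteed at any fixed $\delta$.
2. **The exact loss.** For all but countably many fixed $\delta$, a finite-dimensional variational formula gives the shortest valid interval. The formula can be discontinuous in $\delta$.
3. **The cost of computation.** Algorithms and impossibility results for estimating one layer's degrees transfer to interval lengths, also within polynomial time. With a standard conjecture on approximate message passing (AMP), this gives an unbounded gap between unrestricted and polynomial-time intervals.

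Coverage is always required over the whole parameter space. At fixed $\delta$, length is evaluated under a reference law with independent, finitely supported degrees and a common block matrix.

Section 2 sets up the model. Section 3 constructs the intervals and discusses earlier work. Section 4 states the general results, Section 5 gives the example, and Section 6 concludes. All proofs are in the Supplementary Material.

**Notations.** We write $[n]=\{1,\dots,n\}$, $e_k$ for basis vectors, $\mathbf 1$ for the vector of ones, and $\preceq$ for the semidefinite order. The norm $\|\cdot\|$ is Euclidean or spectral, $\|\cdot\|_2$ is the $L^2$ norm of a random variable, and $\Pi_{\mathcal V}$ is orthogonal projection onto $\mathcal V$. The standard normal distribution function and density are $\Phi$ and $\phi$. Positive constants $c,C$ may change between lines. All limits are as $n\to\infty$ unless stated otherwise.

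## 2 Preliminaries

**Definition 2.1 (Gaussian ML-DCMM).** The vertices $0,1,\dots,n$ have probability vectors $z_j\in\mathbb R^d$ as profiles. For $t\in[m]$ we observe a symmetric matrix with entries
$$
A^{(t)}_{jk}=\theta^{(t)}_j\theta^{(t)}_k\,z_j^\top B^{(t)}z_k+\sigma\xi^{(t)}_{jk},\qquad j\le k,\quad (j,k)\ne(0,0).
$$
The $\xi^{(t)}_{jk}$ are independent standard normal variables and $\sigma$ is known. The *strength* of a layer is $\delta=n/\sigma^2$.

Vertex $0$ is the target, and its loop is omitted as in the oracle problem of [24]. Write $z=z_0=Jz^*+e_d$, where $J=[I_{d-1},-\mathbf 1]^\top$. The *body* $Y^{(t)}$ of a layer is its submatrix on $[n]$. Let $N_t\in\mathbb R^{n\times d}$ have rows $n^{-1/2}\theta_j^{(t)}z_j^\top$.

**Assumption 1 (Parameter space $\mathcal P_n$).** The integers $L\ge d\ge2$ and the constant $c_0\in(0,1)$ are fixed and known.

- (a) The set $[n]$ is partitioned into unknown classes $\mathcal C_1,\dots,\mathcal C_L$ of sizes $n_l\ge c_0n$. Their centres $\gamma_l$ are probability vectors at mutual distance at least $c_0$.
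- (b) For $l\le d$ the class is pure: $z_j=\gamma_l=e_l$ on $\mathcal C_l$. For $l>d$, $\|z_j-\gamma_l\|\le1/\log n$ on $\mathcal C_l$. Pure classes and mixed classes are each numbered in the order of their smallest elements.
- (c) All coordinates of $z$ are at least $c_0$, and all $\theta_j^{(t)}$ lie in $[c_0,c_0^{-1}]$.
- (d) Each $B^{(t)}$ is symmetric, with unit diagonal, entries in $[c_0,1]$ and smallest singular value at least $c_0$.

These conditions follow Assumptions 1 and 2 of [24], with the added requirement that every mixed class be large. The setting of [24] has $\delta\asymp n$.

For positive definite $K$, put
$$
\Delta(K)=J^\top\Big(K-\frac{Kzz^\top K}{z^\top Kz}\Big)J,\qquad\text{so that}\quad a^\top\Delta(K)a=\min_{b\in\mathbb R}(Ja-bz)^\top K(Ja-bz).\tag{2.1}
$$
Thus $\Delta$ is monotone. Since $[J,z]$ has a bounded inverse, $\Delta(K)$ has eigenvalues of order one whenever $K$ does. The oracle precision matrix for $\sqrt m(\hat z^*-z^*)$ in Theorem 4.1 of [24] is
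$$
\Gamma_n^{\rm or}=\frac\delta m\sum_{t=1}^m(\theta_0^{(t)})^2\,\Delta\big(B^{(t)}N_t^\top N_tB^{(t)}\big).
$$

We often *split* a body $Y$. If $\xi'$ is a fresh copy of its standardized noise and $0<p<1$, then
$$Y+\sigma\sqrt{(1-p)/p}\,\xi'\qquad\text{and}\qquad Y-\sigma\sqrt{p/(1-p)}\,\xi'$$
are bodies with the same mean, independent noise, and strengths $p\delta$ and $(1-p)\delta$.

## 3 Degree-Assisted Confidence Intervals

### 3.1 Recovering the Classes

The aggregated matrix below need not have rank $d$, because the degrees change across layers. We use it only to reduce dimension. We then test whether two vertices have parallel mean rows in every layer. Recall that
$$\langle a\wedge b,a'\wedge b'\rangle=\langle a,a'\rangle\langle b,b'\rangle-\langle a,b'\rangle\langle b,a'\rangle.$$

**Algorithm 1 (Class recovery).** Set $\eta_n=1/\log n+m^{-1/4}\log n$.

1. Split each $Y^{(t)}$ into six copies $Y_{t,1},\dots,Y_{t,6}$ of strength $\delta/6$.
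2. Let $\tilde R$ be the symmetric part of $(mn^2)^{-1}\sum_tY_{t,5}Y_{t,6}$. Let $\hat R$ be the positive semidefinite part of $\tilde R-\eta_nI$.
3. With $b_{jtr}=n^{-1/2}\hat R^{1/2}Y_{t,r}e_j$, compute
$$D_{jk}=\frac1m\sum_t\langle b_{jt1}\wedge b_{kt2},\,b_{jt3}\wedge b_{kt4}\rangle,\qquad j<k.$$
4. Take as classes the components of the graph with edges $\{D_{jk}\le\eta_n\}$.
5. Form the matrix of class-by-class sums of $Y^{(1)}$, and normalize its rows to sum to one. Declare pure the $d$ classes whose rows are farthest from the convex hull of the other rows. Number the classes as in Assumption 1.

### 3.2 The Interval

The interval has three tuning inputs:

- a constant $p\in(0,1)$;
- a *degree estimator*, meaning any map from a body and its classes to $\mathbb R^n$;
- a fixed smooth *weight function* $g:\mathbb R\times(0,\infty)\to[c_0^2,c_0^{-2}]$. Its derivatives up to order two must grow at most polynomially in the first argument, locally uniformly in the second.

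For $y=Jy^*+e_d$, $H\in\mathbb R^{L\times d}$ and $X\in\mathbb R^L$, define
$$
\Psi(y^*;H,X)=g(T,\|Hy\|^2)\,J^\top H^\top(X-THy),\qquad T=\frac{\langle Hy,X\rangle}{\|Hy\|^2}.
$$
Fix a contrast $v\in\mathbb R^{d-1}\setminus\{0\}$ and $\alpha\in(0,1)$. Put
$$\operatorname{len}(\Gamma)=2\Phi^{-1}(1-\alpha/2)\,(v^\top\Gamma^{-1}v)^{1/2}.$$

**Algorithm 2 (Interval for $v^\top z^*$).**

1. Run Algorithm 1, and let $\mathbf 1_l$ be the indicator vector of class $l$.
2. Split $Y^{(t)}$ afresh into $Y_t'$ and $Y_t''$, of strengths $p\delta$ and $(1-p)\delta$. Apply the degree estimator to $Y'_t$ and clip its entries to $[c_0^2,c_0^{-2}]$. Let column $l$ of $W_t\in\mathbb R^{n\times L}$ be this vector restricted to class $l$ and scaled to unit length.
3. Compute $X_t=n^{-1/2}W_t^\top(A^{(t)}_{j0})_{j\in[n]}$ and the matrix $\hat H_t$ with columns
$$\hat H_te_k=\frac{n^{-3/2}W_t^\top Y''_t\mathbf 1_k}{(n^{-2}\mathbf 1_k^\top Y_t''\mathbf 1_k)^{1/2}},\qquad k\in[d].$$
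If $\hat H_t$ is undefined or has a singular value outside $[c_1/2,2/c_1]$, where $c_1=c_0^7/d$, replace it by $[I_d,0]^\top$.
4. Let $\tilde z$ be $\sum_t(\hat H_t^\top\hat H_t)^{-1}\hat H_t^\top X_t$, rescaled to have sum one.
5. Evaluate $\Psi_t=\Psi(\cdot\,;\hat H_t,X_t)$ and its Jacobian $\partial\Psi_t$ at $\tilde z^*$. Set
$$\hat D=-\frac1m\sum_t\partial\Psi_t,\qquad \hat z^*=\tilde z^*+\hat D^{-1}\frac1m\sum_t\Psi_t,\qquad \hat\Gamma=\hat D^\top\Big(\frac1m\sum_t\Psi_t\Psi_t^\top\Big)^{-1}\hat D.$$
6. Return the interval with centre $v^\top\hat z^*$ and length $\operatorname{len}(\hat\Gamma)/\sqrt m$. Return $\mathbb R$ if any step is undefined.

### 3.3 Comparison With Prior Work

| Work | Model | Layer-specific degrees | Type of result |
|---|---|---|---|
| [23] | Common subspace | No | Vertex-wise limits in sparse layers |
| [1] | Degree-corrected block model | Yes | Clustering error |
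| [9] | Poisson latent space | Yes | Estimation rates |
| [22] | ML-DCMM without unit diagonals | Yes | Upper and lower bounds on rates |
| [24] | ML-DCMM | Yes | Oracle limit for a fixed edge family |
| This paper | Gaussian ML-DCMM | Yes | Exact interval length in weak layers |

The lower bounds of Ke and Wang [11] for one layer, and of Park and Arroyo [22] for several, concern estimation rates. The bound in [22] does not improve with $m$ because only one layer fixes the normalization. That obstruction is absent under the unit diagonals of [24], which we keep. Inference for multilayer latent space models is developed in [17, 25], and the Fisher information in a sparse network below the community recovery boundary is bounded in [26]. We know of no earlier determination of the shortest membership interval when the degrees cannot be estimated consistently.

Several of our ingredients are known.

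- Aggregating squared layers is due to Lei and Lin [12] and related work.
- The function $\Psi$ is a weighted conditional score. Such scores, and the loss caused by the target's *own* degrees, are classical in incidental parameter problems [21, 16, 4].
- The limits of rank-one estimation are due to [13] and related work, and to Behne and Reeves [3] in the block form we use. Their transitions under sparse priors are studied in [14].
- Lemma A.1 is a weak regularity lemma in the spirit of [6, 5].

Sharp computational limits on testing have been studied for spike detection [19] and for abstract product distributions [18]. Our main step is a reduction, with the sharp constant, from estimating one layer's nuisance parameters to constructing a short interval for a parameter shared by all layers.

## 4 Theoretical Properties

A sequence of intervals $\mathrm{CI}_n$ is *honest* if
$$\liminf_n\,\inf_{\mathcal P_n}\mathbb P(v^\top z^*\in \mathrm{CI}_n)\ge1-\alpha.$$

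**Theorem 4.1 (Validity and the oracle regime).** Suppose Assumption 1 holds, $\delta=\delta_n$ is bounded away from zero, and $(\log n)^4\ll m\ll n^2\delta$. The following hold along every sequence of parameters in $\mathcal P_n$.

- (a) For any tuning inputs, $\hat\Gamma^{1/2}\sqrt m(\hat z^*-z^*)\to \mathrm N(0,I_{d-1})$ in law. In particular, the interval is honest.
- (b) If $\delta_n\to\infty$, there are polynomial-time inputs, not depending on the unknown parameters, for which $(\Gamma_n^{\rm or})^{-1}\hat\Gamma\to I_{d-1}$ in probability.

From now on $\delta$ is fixed, and lengths are evaluated under the following law.

**Assumption 2 (Reference law $\mathbb P_0$).** The parameters $z$, $\gamma_l$ and $B^{(t)}=B$ do not depend on $n$ or $t$. Moreover, $z_j=\gamma_l$ on $\mathcal C_l$, $n_l/n\to\pi_l$, and all coordinates of $z$ exceed $c_0$. All degrees $\theta_j^{(t)}$, including those of the target, are independent with a nondegenerate law $G$ that has finite support in $(c_0,c_0^{-1})$.

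Let $\mathfrak A$ be either $\mathsf{all}$, the class of all randomized procedures, or $\mathsf{poly}$, the class of randomized polynomial-time procedures. We allow real arithmetic and the usual matrix decompositions. Procedures in both classes may be given the description of $\mathbb P_0$.

**Definition 4.2 (Shortest length).** The number $\ell_{\mathfrak A}(\delta)$ is the infimum of all $\ell$ for which some honest interval in $\mathfrak A$ satisfies $\mathbb P_0(\sqrt m\,|\mathrm{CI}_n|\le\ell)\to1$.

Let $\vartheta\sim G$ and $\zeta\sim \mathrm N(0,1)$ be independent. Put $\mu_k=\mathbb E\vartheta^k$ and
$$\psi(s)=\mathbb E\big[\{\mathbb E(\vartheta\mid\sqrt s\,\vartheta+\zeta)\}^2\big].$$
This function is continuous and strictly increasing, with $\psi(0)=\mu_1^2$ and limit $\mu_2$. We set $\psi^{-1}=0$ on $[0,\mu_1^2]$. For $q\in(0,\mu_2]^L$, define
$$
K_\delta(q)=\delta\sum_l\pi_lq_l\,B\gamma_l\gamma_l^\top B,\qquad
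\Gamma_\delta(q)=\psi\big(z^\top K_\delta(q)z\big)\,\Delta\big(K_\delta(q)\big).\tag{4.1}
$$
Under $\mathbb P_0$, the matrix $\Gamma_n^{\rm or}$ converges to $\mu_2\Delta(K_\delta(\mu_2\mathbf 1))$. Let $\ell_{\rm or}(\delta)$ be the value of $\operatorname{len}$ at this limit.

**Definition 4.3 (One-layer degree estimation).** Observe one body drawn from $\mathbb P_0$ at some strength. For an estimator of its degrees, let
$$\operatorname{loss}_l=n_l^{-1}\sum_{j\in\mathcal C_l}(\hat\theta_j-\theta_j)^2.$$
A vector $q\in(0,\mu_2]^L$ is *$\mathfrak A$-attainable* at that strength if some estimator in $\mathfrak A$ has $\operatorname{loss}_l\le\mu_2-q_l+o_P(1)$ for all $l$. It is an *$\mathfrak A$-barrier* if every estimator in $\mathfrak A$ has $\operatorname{loss}_l\ge\mu_2-q_l-o_P(1)$ for all $l$.

**Theorem 4.4 (Reduction to one layer).** Suppose Assumptions 1 and 2 hold and $(\log n)^4\ll m\ll n^2$. Let $\mathfrak A\in\{\mathsf{all},\mathsf{poly}\}$.

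- (a) If $q$ is an $\mathfrak A$-barrier at some strength $\delta'>\delta$, then $\ell_{\mathfrak A}(\delta)\ge\operatorname{len}(\Gamma_\delta(q))$.
- (b) If $q$ is $\mathfrak A$-attainable at some strength $\delta'<\delta$, then $\ell_{\mathfrak A}(\delta)\le\operatorname{len}(\Gamma_\delta(q))$.

The proof of (a) uses only $m\to\infty$, together with $m\le n^{O(1)}$ when $\mathfrak A=\mathsf{poly}$. It applies even if $B$ and all other memberships are known.

Put $Q_{lk}=\gamma_l^\top B\gamma_k$, and define on $[0,\mu_2]^L$
$$
\mathcal F_\delta(q)=\frac\delta4\sum_{l,k}\pi_l\pi_kQ_{lk}^2\,q_lq_k-\frac12\sum_l\pi_l\int_0^{q_l}\psi^{-1}(x)\,dx.
$$

**Theorem 4.5 (Exact length).** Suppose the conditions of Theorem 4.4 hold. For all $\delta>0$ outside a countable set, $\mathcal F_\delta$ has a unique maximizer $q^*(\delta)$, and
$$\ell_{\mathsf{all}}(\delta)=\operatorname{len}\big(\Gamma_\delta(q^*(\delta))\big).$$
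For every $\delta>0$,
$$1<\frac{\ell_{\mathsf{all}}(\delta)}{\ell_{\rm or}(\delta)}\le\frac{\ell_{\mathsf{poly}}(\delta)}{\ell_{\rm or}(\delta)}\le\frac{\mu_2}{\mu_1^2}.\tag{4.2}$$

**Remark 1 (Two losses).** The oracle information contains the factor $\mu_2$ twice. In (4.1), the target's factor becomes $\psi(\cdot)$, which is the classical incidental parameter loss. The neighbours' factor becomes $q_l^*$, which depends on the whole layer. This second change causes the phenomena of Section 5.

The first loss alone gives a qualitative lower bound beyond Gaussian edges.

**Proposition 4.6 (Other edge families).** Let $(\nu_\mu)_{\mu>0}$ be an infinitely divisible natural exponential family with mean $\mu$ and variance $V(\mu)$. Suppose $V(\mu)/\mu$ is strictly monotone. Fix $\delta$, put $\tau=\delta/n$, and let $\tau A^{(t)}_{jk}$ follow the convolution power $\nu_\mu^{*\tau}$, with $\mu$ the mean in Definition 2.1. Modify $\mathbb P_0$ by taking $n_l=\pi_ln$ and $\theta_j^{(t)}=1$ for $j\ge1$. If $m\to\infty$, then $\ell_{\mathsf{all}}(\delta)>\operatorname{len}(\Gamma^{\rm or})$, where the oracle matrix is now
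$$\Gamma^{\rm or}=\mathbb E\Big[\vartheta^2\Delta\Big(\delta\sum_l\frac{\pi_lB\gamma_l\gamma_l^\top B}{V(\vartheta z^\top B\gamma_l)}\Big)\Big].$$

This covers the gamma family. It also covers the negative binomial family used in the data analysis of [24], for which the layers here have bounded expected degree. It excludes the Poisson family.

## 5 An Example With Transient Hubs

Let $G_\varepsilon$ put mass $\varepsilon/(1+\varepsilon)$ at $1$ and the remaining mass at $\varepsilon$. Each layer then has its own small set of hubs, and
$$\mu_1=\frac{2\varepsilon}{1+\varepsilon},\qquad\mu_2=\varepsilon,\qquad\frac{\mu_2}{\mu_1^2}=\frac{(1+\varepsilon)^2}{4\varepsilon}.$$
Let $q_{\rm AMP}(\lambda)$ be the smallest solution of $q=\psi(\lambda q)$. The following conjecture is standard; see [20].

**Conjecture 5.1 (Optimality of AMP for $G$).** Let the $\theta_j$ be independent with law $G$. Observe $\sqrt{\lambda/n}\,\theta\theta^\top$ plus symmetric Gaussian noise, with variance $1$ off the diagonal and $2$ on it. For every $\lambda>0$, every polynomial-time estimator satisfies
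$$\liminf_n n^{-1}\mathbb E\|\hat\theta-\theta\|^2\ge\mu_2-q_{\rm AMP}(\lambda).$$

For priors such as ours, this bound has been proved for polynomial estimators of constant degree [20], of degree $o(n^{1/60})$ [15], and, under a stability condition, of degree $o(n)$ [7]. Only part (c) below uses the conjecture.

**Theorem 5.2.** Fix $z,B,(\gamma_l),(\pi_l)$. Suppose the conditions of Theorem 4.4 hold with $G=G_\varepsilon$ and $c_0<\varepsilon$. The following statements hold as $\varepsilon\to0$, this limit being taken after $n\to\infty$.

- (a) There is $\delta_c\in[\varepsilon^{-1},\varepsilon^{-3/2}]$ such that $\ell_{\mathsf{all}}(\delta_c-)/\ell_{\mathsf{all}}(\delta_c+)\to\infty$.
- (b) If $\delta\gg\varepsilon^{-1}\log(1/\varepsilon)$, then $\ell_{\mathsf{all}}(\delta)/\ell_{\rm or}(\delta)\to1$.
- (c) If $\delta\ll\varepsilon^{-2}$ and Conjecture 5.1 holds for $G_\varepsilon$, then $\ell_{\mathsf{poly}}(\delta)/\ell_{\rm or}(\delta)\sim1/(4\varepsilon)$.

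**Remark 2 (Computation and fidelity).** Parts (b) and (c) both apply when $\varepsilon^{-1}\log(1/\varepsilon)\ll\delta\ll\varepsilon^{-2}$. In this window, polynomial time suffices to recover every class exactly and to estimate $z$ at rate $m^{-1/2}$. Yet under the conjecture it incurs, asymptotically, the largest loss that (4.2) allows. This applies to every honest polynomial-time credible interval, whatever its variational family.

## 6 Conclusion

For Gaussian weights and $(\log n)^4\ll m\ll n^2$, the oracle covariance of [24] extends from constant edge variance to variance $o(n)$, and it fails at variance of order $n$. At that boundary, the shortest honest interval under our reference laws is determined by how well one layer reveals its own degrees.

Our intervals are honest throughout $\mathcal P_n$, but at fixed $\delta$ their optimality requires tuning to the reference law. We have not proved adaptation to that law. Exact lengths for non-Gaussian edges also remain open, and our lower bounds do not cover sparse Poisson or Bernoulli layers.

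# Supplementary Material

## A Auxiliary Results

**Lemma A.1 (A bounded statistic sees few directions).** Fix $\rho,\eta>0$, and let $\xi\sim \mathrm N(0,I_n)$. There is a randomized polynomial-time algorithm that queries a function $f:\mathbb R^n\to[-1,1]$ and returns a subspace $\mathcal U$ of dimension at most $C(\rho,\eta)$. With probability $1-O(1/n)$, uniformly in $f$,
$$|\mathbb Ef(b+\xi)-\mathbb Ef(\Pi_{\mathcal V}b+\xi)|\le\eta\qquad\text{for all subspaces }\mathcal V\supseteq\mathcal U\text{ and all }\|b\|\le\rho.$$

*Proof.* Define the symmetric Hermite tensors $\mathsf H_k$ by
$$e^{\langle b,\xi\rangle-\|b\|^2/2}=\sum_{k\ge0}\langle \mathsf H_k(\xi),b^{\otimes k}\rangle/\sqrt{k!}.$$
Put $T_k=\mathbb E[f(\xi)\mathsf H_k(\xi)]$. Then $\mathbb Ef(b+\xi)=\sum_k\langle T_k,b^{\otimes k}\rangle/\sqrt{k!}$, and Parseval's identity gives $\|T_k\|_F\le1$. Choose $k_0$, and then $\tau\in(0,1)$, such that
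$$2\sum_{k>k_0}\frac{\rho^k}{\sqrt{k!}}+2\tau\sum_{k\le k_0}\frac{k\rho^k}{\sqrt{k!}}\le\eta.$$

Each entry of $\mathsf H_k$ has second moment at most one. Averaging over $n^{k_0+1}$ samples therefore gives estimates with $\mathbb E\|\hat T_k-T_k\|_F^2\le1/n$ for $1\le k\le k_0$. With probability $1-O(1/n)$, all these errors are at most $\tau$. Work on that event.

View $\hat T_k$ as an $n\times n^{k-1}$ matrix. Let $\mathcal U$ be spanned by the top $\lceil4/\tau^2\rceil$ left singular vectors of each $\hat T_k$. Since $\|\hat T_k\|_F\le2$, the remaining singular values are at most $\tau$. Hence $\|y^\top T_k\|\le2\tau\|y\|$ for $y\perp\mathcal U$.

The vector $b-\Pi_{\mathcal V}b$ is orthogonal to $\mathcal U$. Changing one factor at a time and using the symmetry of $T_k$ gives
$$|\langle T_k,b^{\otimes k}-(\Pi_{\mathcal V}b)^{\otimes k}\rangle|\le2\tau k\rho^k\qquad(k\le k_0).$$
For $k>k_0$ the left side is at most $2\rho^k$. Summing proves the lemma. ∎

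Write $\theta_{[l]}$ for the restriction of a degree vector to $\mathcal C_l$.

**Lemma A.2 (From subspaces to estimates).** Let $\mathcal V_l\subseteq\mathbb R^{\mathcal C_l}$ be random subspaces of bounded dimension. Let $Y''$ be a body from $\mathbb P_0$ of fixed positive strength, with degrees $\theta$ and with noise independent of $(\theta,(\mathcal V_l)_l)$. From $Y''$ and the subspaces one can compute, in polynomial time, an estimator with
$$\operatorname{loss}_l=n_l^{-1}\|\theta_{[l]}-\Pi_{\mathcal V_l}\theta_{[l]}\|^2+o_P(1)\qquad\text{for all }l.$$

*Proof.* Divide the row sums of the $\mathcal C_l\times\mathcal C_l$ block of $Y''$ by $n_lQ_{ll}\mu_1$. The result is $(1+o_P(1))\theta_{[l]}$ plus Gaussian noise with covariance at most $CI$. Project it onto $\mathcal V_l$. The projected noise has norm $O_P(1)$. ∎

## B Proof of Theorem 4.1

All estimates in this section are uniform over $\mathcal P_n$.

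**Lemma B.1.** Algorithm 1 returns the correctly numbered classes with probability tending to one.

*Proof.* The mean of $\tilde R$ is
$$R=m^{-1}\sum_sN_sB^{(s)}N_s^\top N_sB^{(s)}N_s^\top,$$
and $\operatorname{tr}R\le C$. For all $s,t$, the matrix $N_s^\top N_t=n^{-1}\sum_j\theta_j^{(s)}\theta_j^{(t)}z_jz_j^\top$ is symmetric. The pure classes show that it is at least $c_0^3I$. Consequently
$$N_t^\top RN_t\succeq \frac cm\sum_s(N_s^\top N_t)^2\succeq c'I\qquad\text{for every }t.\tag{B.1}$$

We have $\mathbb E\|Y_{t,r}/n\|^2\le C$. Symmetrization and the matrix Khintchine inequality give
$$\mathbb E\|\tilde R-R\|\le C\sqrt{(\log n)/m}=o(\eta_n).$$
Condition on copies 5 and 6, on the event $\|\tilde R-R\|\le\eta_n$. Weyl's inequality gives $\operatorname{tr}\hat R\le\operatorname{tr}R$, and also $\|\hat R-R\|\le2\eta_n$. By (B.1), every $E_t=\hat R^{1/2}N_tB^{(t)}$ has singular values of order one.

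The vector $b_{jtr}$ has mean $\theta_j^{(t)}E_tz_j$ and covariance $6\hat R/\delta$. By independence of the four copies,
$$\mathbb ED_{jk}\asymp\|z_j\wedge z_k\|^2\asymp\|z_j-z_k\|^2,\qquad\operatorname{var}D_{jk}\le C/m.$$
The second comparison uses $z_j\wedge z_k=z_j\wedge(z_k-z_j)$ and $z_j-z_k=(z_jz_k^\top-z_kz_j^\top)\mathbf 1$.

Each $D_{jk}$ is a polynomial of degree at most four in Gaussian variables. Hypercontractivity with exponent $\log n$ gives
$$\mathbb E\max_{j<k}|D_{jk}-\mathbb ED_{jk}|\le C(\log n)^2/\sqrt m=o(\eta_n).$$
The means are $O((\log n)^{-2})$ within classes and at least $c$ between classes. Step 4 therefore recovers the partition.

Put $s_l=n^{-1}\sum_{j\in\mathcal C_l}\theta^{(1)}_j$, and let $P$ have rows $s_l\gamma_l^\top B^{(1)}$. Up to $o_P(1)$, the normalized rows in step 5 are the images of the $\gamma_l$ under $\gamma\mapsto P\gamma/\mathbf 1^\top P\gamma$. The entries and singular values of $P$ are of order one. Hence this map is bi-Lipschitz on the simplex, and it preserves convex hulls.

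Each mixed centre lies in the convex hull of the pure ones. Each $e_l$ is at distance at least $c_0/2$ from the hull of the other centres, since their $l$th coordinates are at most $1-c_0/2$. Step 5 therefore succeeds. ∎

**Proof of (a).** By the lemma, it suffices to analyse Algorithm 2 run with the true classes. Condition on the $W_t$, and put $H_t=W_t^\top N_tB^{(t)}$. The top $d\times d$ block of $W_t^\top N_t$ is diagonal with entries at least $c_0^6$. So the singular values of $H_t$ lie in $[c_1,1/c_1]$. Moreover,
$$X_t=\theta_0^{(t)}H_tz+\delta^{-1/2}\zeta_t,$$
where $\zeta_t\sim \mathrm N(0,I_L)$ is independent of $\hat H_t$. Different layers are independent.

With $s_k=n^{-1}\sum_{j\in\mathcal C_k}\theta_j^{(t)}$, the numerator in step 3 has mean $s_kH_te_k$, and the quantity under the root has mean $s_k^2$. Both are Gaussian with variance $O(1/(n\delta))$. Taylor expansion and Gaussian tail bounds give
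$$\|\mathbb E\hat H_t-H_t\|+\mathbb E\|\hat H_t-H_t\|^2\le C/(n\delta).\tag{B.2}$$
Each summand in step 4 thus has mean $\theta_0^{(t)}z+O(1/(n\delta))$ and variance $O(1/\delta)$. Since $m\ll n^2\delta$,
$$\tilde z-z=O_P((m\delta)^{-1/2}).\tag{B.3}$$

Let $u_t=H_tz/\|H_tz\|$ and $\Delta_t=\Delta(H_t^\top H_t)$. At the true parameters,
$$\Psi_t^0:=\Psi(z^*;H_t,X_t)=\delta^{-1/2}g_t\,J^\top H_t^\top(I-u_tu_t^\top)\zeta_t,$$
where the weight $g_t$ depends on $\zeta_t$ only through $u_t^\top\zeta_t$. Hence $\Psi^0_t$ has mean zero and covariance $\delta^{-1}\mathbb E(g_t^2)\Delta_t$. The mean is zero for every value of $z$. Differentiating this identity gives
$$-\mathbb E\,\partial\Psi_t^0=\sqrt\delta\,\theta_0^{(t)}\,\mathbb E[\Psi_t^0\zeta_t^\top]H_tJ=\theta_0^{(t)}\mathbb E(g_t)\Delta_t.$$
Define
$$D_n=\frac1m\sum_t\theta_0^{(t)}\mathbb E(g_t)\Delta_t,\qquad\Omega_n=\frac1m\sum_t\mathbb E(g_t^2)\Delta_t.$$
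Both have eigenvalues of order one.

On the relevant compact sets, the derivatives of $\Psi$ in $(y^*,H)$ up to order two are bounded by a polynomial in $\|X\|$. By (B.2) and independence, $\Psi(z^*;\hat H_t,X_t)-\Psi_t^0$ has mean and second moment $O(1/(n\delta))$. Its average over $t$ is therefore $o_P((m\delta)^{-1/2})$.

The same derivative bounds, (B.3) and the law of large numbers give $\hat D=D_n+o_P(1)$ and
$$\frac\delta m\sum_t\|\Psi(\tilde z^*;\hat H_t,X_t)-\Psi_t^0\|^2=O_P(m^{-1}+n^{-1}).$$
Expanding step 5 about $\tilde z^*$, with remainder $O_P(1/(m\delta))$, we obtain
$$\sqrt{m\delta}\,(\hat z^*-z^*)=D_n^{-1}\sqrt{\delta/m}\sum_t\Psi_t^0+o_P(1),\qquad\hat\Gamma/\delta=D_n\Omega_n^{-1}D_n+o_P(1).\tag{B.4}$$
Lyapunov's central limit theorem completes the proof. ∎

**Proof of (b).** Take $p=1/2$, and take $g(x,s)=x$ for $x\in[c_0,c_0^{-1}]$. For $j\in\mathcal C_l$, use
$$\hat\theta_j=(Y'_t\mathbf 1_l)_j/|\mathbf 1_l^\top Y'_t\mathbf 1_l|^{1/2}.$$
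Since $\delta\to\infty$, the clipped estimate differs from $\theta_j^{(t)}(\gamma_l^\top B^{(t)}\gamma_l)^{1/2}$ by $o(1)$ in $L^2$, uniformly in $j$ and $t$. Hence $\mathbb E\|(I-W_tW_t^\top)N_t\|_F^2\to0$. Also $g_t-\theta_0^{(t)}\to0$ in $L^2$. Thus $D_n$ and $\Omega_n$ both equal $\Gamma_n^{\rm or}/\delta+o_P(1)$, and (B.4) applies. ∎

## C Proof of Theorem 4.4

### C.1 A least favourable path

Assume the hypothesis of (a). Write $K=K_\delta(q)$, $\Gamma=\Gamma_\delta(q)$ and $\kappa^2=v^\top\Gamma^{-1}v$. Set
$$a=\Gamma^{-1}v/\kappa^2,\qquad b_0=\frac{z^\top KJa}{z^\top Kz},\qquad w=Ja-b_0z.$$
Then
$$v^\top a=1,\qquad w^\top Kz=0,\qquad\psi(z^\top Kz)\,w^\top Kw=\kappa^{-2}.\tag{C.1}$$

Define $\mathbb P_h$ by changing the target's profile to $z+hJa/(1-hb_0)$ and multiplying its degrees by $1-hb_0$. For small $|h|$, this is a mixture of laws in $\mathcal P_n$. The contrast changes by $h/(1-hb_0)$.

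Under $\mathbb P_h$ the layers are independent copies of $O=(Y,x_h)$. Here $x_h$ is the target's row divided by $\sigma$:
$$x_h=\vartheta M(z+hw)+\xi,\qquad M=\sqrt\delta\,NB.$$
The pair $(\vartheta,\xi)$ is independent of $Y$ and its degree vector $\theta$, and $\|M\|\le C$. We use this formula for all real $h$.

With the degrees revealed, the score is $S=\vartheta\langle Mw,\xi\rangle$, and $\mathbb ES^4\le C$. For $h=u/\sqrt m$, the likelihood ratio of all $m$ layers has second moment at most $e^{Cu^2}$ under $\mathbb P_0$. So $\mathbb P_{u/\sqrt m}$ is contiguous to $\mathbb P_0$.

### C.2 Information accessible in one layer

**Lemma C.1.** Let $f(Y,x)$ be a uniformly bounded sequence of statistics computable in $\mathfrak A$, possibly using an independent random seed. If $h=h_n\to0$, then
$$|\mathbb E[f(Y,x_h)S]|\le\kappa^{-1}\|f(Y,x_h)\|_2+o(1).$$

*Proof.* We may assume $|f|\le1$. Fix a small $\eta>0$. Holding $Y$ and the seed fixed, apply Lemma A.1 to $f(Y,\cdot)$ and to its square. Take $\rho$ to be a deterministic bound on $\|\vartheta M(z+hw)\|$ for $|h|\le1$.

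Restrict the vectors of both resulting subspaces to $\mathcal C_l$, and let $\mathcal V_l$ be their span. Then $\mathcal V=\bigoplus_l\mathcal V_l$ contains both subspaces and has bounded dimension. It is computed in $\mathfrak A$ from $Y$ alone, using independent randomness.

Now suppose we are given a body of strength $\delta'$. Split it into strengths $\delta$ and $\delta'-\delta$. Compute $\mathcal V$ from the first part and apply Lemma A.2 with the second. Since $q$ is a barrier,
$$n_l^{-1}\|\Pi_{\mathcal V_l}\theta_{[l]}\|^2\le q_l+o_P(1).$$
Therefore, with probability tending to one,
$$K':=M^\top\Pi_{\mathcal V}M=\frac\delta n\sum_l\|\Pi_{\mathcal V_l}\theta_{[l]}\|^2B\gamma_l\gamma_l^\top B\preceq(1+\eta)K.\tag{C.2}$$

Put $x_h'=\vartheta\Pi_{\mathcal V}M(z+hw)+\xi$. By Lemma A.1, the functions $\mathbb Ef(Y,x_h)$ and $\mathbb Ef(Y,x'_h)$ differ by at most $\eta+o(1)$ on $[-1,1]$. The same holds with $f^2$ in place of $f$. Differentiating the Gaussian density shows that their second derivatives in $h$ are bounded. A difference quotient with step $\sqrt\eta$ then gives, at $h=h_n$,
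$$\big|\mathbb E[f(Y,x_h)S]-\partial_h\mathbb Ef(Y,x_h')\big|\le C\sqrt\eta+o(1).\tag{C.3}$$

For a fixed matrix $M_1$, consider the observation $x=\vartheta M_1(z+hw)+\xi$ with $\vartheta$ hidden. Its Fisher information for $h$ depends on $M_1$ only through $K_1=M_1^\top M_1$. Call it $\mathcal J(K_1,h)$. It is continuous in $h$ and at most $\mu_2w^\top K_1w$.

It is also monotone in $K_1$. Indeed, $M_1^\top M_1\preceq M_2^\top M_2$ implies $M_1=PM_2$ for a contraction $P$. The first experiment is then obtained from the second by applying $P$ and adding Gaussian noise.

If $w^\top K_1z=0$, the score at $h=0$ is $\mathbb E(\vartheta\mid x)\langle M_1w,x\rangle$, and these two factors are independent. Hence
$$\mathcal J(K_1,0)=\psi(z^\top K_1z)\,w^\top K_1w.\tag{C.4}$$

Condition on $Y$, $\theta$, $\mathcal V$ and the seed. Then $x'_h$ is such an observation, with $K_1=K'$. The Cauchy–Schwarz inequality and (C.2) give
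$$|\partial_h\mathbb Ef(Y,x'_h)|^2\le\mathbb Ef(Y,x_h')^2\;\mathbb E\mathcal J(K',h)\le\{\mathbb Ef(Y,x_h)^2+\eta\}\,\mathcal J((1+\eta)K,0)+o(1).$$
Combine this with (C.3), and let $\eta\to0$ using (C.1) and (C.4). ∎

### C.3 A power envelope for tests in $\mathfrak A$

**Lemma C.2.** Let $\varphi_n$ be tests in $\mathfrak A$ based on all $m$ layers. Let $\beta_n(u)$ be their rejection probabilities under $\mathbb P_{u/\sqrt m}$. For fixed $u<u'$,
$$\limsup_n\{\beta_n(u')-\beta_n(u)\}\le2\Phi\Big(\frac{u'-u}{2\kappa}\Big)-1.\tag{C.5}$$

*Proof.* Fix $u$, work under $\mathbb P_{u/\sqrt m}$, and write $\beta=\beta_n(u)$. Define the Hájek projections and their normalized sum by
$$F_t(o)=\mathbb E(\varphi_n\mid O_t=o)-\beta,\qquad F=m^{-1/2}\sum_tF_t.$$
All are functions of a single layer. We have $\mathbb EF=0$ and
$$\|F\|_2^2\le\sum_t\|F_t\|_2^2\le\operatorname{var}\varphi_n\le1,\qquad\beta_n'(u)=\mathbb E[F(O)S].$$
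In particular $|\beta_n'|\le C$. Let $\bar F$ be $F$ clipped to $[-\Lambda,\Lambda]$, where $\Lambda$ is fixed. The Hölder and Chebyshev inequalities give
$$|\mathbb E[(F-\bar F)S]|\le C\Lambda^{-1/2}.\tag{C.6}$$

*Computing $\bar F$.* Simulate $m$ layers and run the test. Then replace a uniformly chosen layer by $o$ and run it again. The second outcome minus the first, multiplied by $\sqrt m$, has mean $F(o)$ and variance at most $m$. Average $mn$ independent repetitions and clip. This gives a bounded statistic in $\mathfrak A$ within $n^{-1/2}$ of $\bar F$ in $L^2$. By Lemma C.1,
$$|\mathbb E[\bar FS]|\le\kappa^{-1}\|\bar F\|_2+o(1).\tag{C.7}$$

*Bounding $\|\bar F\|_2$.* Put $\Xi=m^{-1/2}\sum_t\{\bar F(O_t)-\mathbb E\bar F\}$ and $s^2=\operatorname{var}\bar F$. Then
$$\mathbb E[\varphi_n\Xi]=\mathbb E[F\bar F]\ge\|\bar F\|_2^2.$$
For every real $y$, we also have $\mathbb E[\varphi_n\Xi]\le y\beta+\mathbb E(\Xi-y)_+$. By the Berry–Esseen bound in Wasserstein distance, $\Xi$ is within $C\Lambda/\sqrt m$ of $\mathrm N(0,s^2)$. Minimizing over $y$ gives
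$$\|\bar F\|_2^2\le s\,\mathcal I(\beta)+o(1),\qquad\mathcal I(\beta):=\phi(\Phi^{-1}(\beta)),$$
with $\mathcal I(0)=\mathcal I(1)=0$. Since $s\le\|\bar F\|_2$, it follows that $\|\bar F\|_2\le\mathcal I(\beta)+o(1)$.

Combine this with (C.6) and (C.7), and let $\Lambda\to\infty$. For each fixed $u$,
$$\beta_n'(u)\le\kappa^{-1}\mathcal I(\beta_n(u))+o(1).$$
By the Arzelà–Ascoli theorem, every subsequence of $(\beta_n)$ has a further subsequence converging locally uniformly to a Lipschitz function $\beta_\infty$. The reverse Fatou lemma gives $\beta_\infty'\le\kappa^{-1}\mathcal I(\beta_\infty)$ almost everywhere. Hence $\Phi^{-1}(\beta_\infty)$ has derivative at most $1/\kappa$ wherever $0<\beta_\infty<1$. Among intervals of a given length, the centred one has the largest Gaussian measure. This proves (C.5). ∎

### C.4 Completion of the proof

**Proof of (a).** Suppose an honest interval in $\mathfrak A$ has length at most $\ell/\sqrt m$ with $\mathbb P_0$-probability tending to one. Let $T_n$ be $\sqrt m$ times the difference between its midpoint and the reference value $v^\top z^*$, with $T_n=0$ if there is no midpoint.

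Fix $\ell'>\ell$. Put $u_k=k\ell'$ and $\mathbb P^{(k)}=\mathbb P_{u_k/\sqrt m}$. Honesty and contiguity give
$$\mathbb P^{(k)}(|T_n-u_k|\ge\ell'/2)\le\alpha+o(1).$$
Lemma C.2, applied to the test $\{T_n\ge u_k+\ell'/2\}$, gives
$$\mathbb P^{(k)}(T_n\ge u_k+\ell'/2)+\mathbb P^{(k+1)}(T_n<u_{k+1}-\ell'/2)\ge2\Phi\Big(-\frac{\ell'}{2\kappa}\Big)-o(1).$$
Summing over $k=0,\dots,r-1$ yields $(r+1)\alpha\ge2r\Phi(-\ell'/(2\kappa))$. Let $r\to\infty$ and $\ell'\downarrow\ell$. We obtain $\ell\ge2\kappa\Phi^{-1}(1-\alpha/2)=\operatorname{len}(\Gamma)$. ∎

**Proof of (b).** Run Algorithm 2 with $p=\delta'/\delta$, a degree estimator attaining $q$, and
$$g(x,s)=\mathbb E\{\vartheta\mid\vartheta+(\delta s)^{-1/2}\zeta=x\}.$$
This is an admissible weight function because $G$ has finite support. The interval is honest by Theorem 4.1.

Clipping the degree estimate does not increase its loss, and neither does rescaling it optimally on each class. Hence $\langle W_te_l,\theta^{(t)}\rangle^2/n_l\ge q_l-o_P(1)$, and
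$$K_t:=\delta H_t^\top H_t\succeq K_\delta(q)-o_P(1)I.$$
The degree $\theta_0^{(t)}$ is independent of $H_t$. Averaging over it, both $\theta_0^{(t)}g_t$ and $g_t^2$ have conditional mean $\psi(z^\top K_tz)$ given $H_t$. The law of large numbers and (B.4) give
$$\hat\Gamma=\mathbb E[\psi(z^\top K_1z)\Delta(K_1)]+o_P(1)\succeq\Gamma_\delta(q)-o_P(1)I.\qquad∎$$

## D Proof of Theorem 4.5

In this section and in Appendix F, loops in a body have twice the usual variance, as in [3, 20]. This does not affect Definition 4.3. After standardizing the loops, the two conventions differ in $n$ means by $O(n^{-1/2})$ each, so the joint laws of degrees and data are mutually contiguous.

Let $\mathcal F_{\delta,r}$ be $\mathcal F_\delta$ with $\psi^{-1}(x)$ replaced by $(\psi^{-1}(x)-r)_+$. We use the following result of Behne and Reeves [3, Theorem 2].

> Observe a body of strength $\delta$ and side information $\sqrt r\,\theta+\mathrm N(0,I_n)$, where $r\ge0$. Put $y=\theta_{[l]}/\sqrt{n_l}$. If $\mathcal F_{\delta,r}$ has a unique maximizer $q$, then $\mathbb E\|\mathbb E(yy^\top\mid\text{data})\|_F^2\to q_l^2$. If also $r>0$, then $\mathbb E\|\mathbb E(y\mid\text{data})\|^2\to q_l$.

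In their notation, the signal is $\theta/\sqrt{\mu_2}$, the couplings are $\lambda_{lk}=\delta\mu_2^2Q_{lk}^2/2>0$, and the overlaps are $\pi_lq_l/\mu_2$. By the I-MMSE identity [8], their inner infimum equals, up to a constant,
$$\inf_{s\ge0}\frac12\int_0^s\{\psi(r+u)-q_l\}\,du=-\frac12\int_0^{q_l}(\psi^{-1}(x)-r)_+\,dx.$$
The same identity expresses the Shannon entropy of $G$ as
$$\operatorname{Ent}(G)=\frac12\int_0^\infty\{\mu_2-\psi(s)\}\,ds=\frac12\int_0^{\mu_2}\psi^{-1}(x)\,dx.\tag{D.1}$$
In particular, $\mathcal F_{\delta,r}(q)$ is finite and jointly continuous.

**Uniqueness.** Let $\delta<\delta'$ and $r\le r'$. Let $q$ maximize $\mathcal F=\mathcal F_{\delta,r}$ and let $q'$ maximize $\mathcal F'=\mathcal F_{\delta',r'}$. The function $\mathcal F$ is supermodular, and $\mathcal F'-\mathcal F$ is strictly increasing in each coordinate. With coordinatewise minima and maxima,
$$0\le\mathcal F(q)-\mathcal F(\min(q,q'))\le\mathcal F(\max(q,q'))-\mathcal F(q')\le\mathcal F'(\max(q,q'))-\mathcal F'(q')\le0.$$
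The third inequality is strict unless $q\le q'$. So the sets of maximizers are ordered.

Along each of the curves $\delta\mapsto(\delta,0)$ and $r\mapsto(\delta+r,r)$, these sets are therefore singletons outside a countable set. Call $\delta$ *regular* if $\mathcal F_\delta$ has a unique maximizer. By compactness, maximizers converge to $q^*(\delta)$ as the parameters approach $(\delta,0)$ with $\delta$ regular.

**Lemma D.1.** At a regular $\delta$, the vector $q^*(\delta)$ is $\mathsf{all}$-attainable and is an $\mathsf{all}$-barrier.

*Proof.* Fix $l$. Let $\hat y_r$ and $P_r$ be the posterior means of $y$ and $yy^\top$ at parameters $(\delta+r,r)$. Couple the models so that the observation at $r=0$ is a noisier version of the other. For $r>0$ with unique maximizer $q(r)$,
$$\mathbb E\|P_r-P_0\|_F^2\to q_l(r)^2-(q^*_l)^2.$$
Since $\mathbf 1^\top y/\sqrt{n_l}\to\mu_1$ in $L^2$ and $y$ is bounded, $P_r\mathbf 1/\sqrt{n_l}-\mu_1\hat y_r\to0$ in $L^2$, including at $r=0$. Thus
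$$\limsup_n\mathbb E\|\hat y_r-\hat y_0\|^2\le\{q_l(r)^2-(q_l^*)^2\}/\mu_1^2.$$
Letting $r\downarrow0$ gives $\mathbb E\|\hat y_0\|^2\to q_l^*$.

Let $\Sigma$ be the posterior covariance at $r=0$. Then $\|P_0\|_F^2\ge\|\Sigma\|_F^2+\|\hat y_0\|^4$, while $\mathbb E\|P_0\|_F^2\to(q_l^*)^2$. It follows that $\|\Sigma\|_F\to0$ and $\|\hat y_0\|^2\to q_l^*$ in probability.

After clipping, any estimator $\tilde y$ is bounded, and
$$\|\tilde y-y\|^2=\|y\|^2-\|\hat y_0\|^2+\|\tilde y-\hat y_0\|^2-2\langle\tilde y,y-\hat y_0\rangle.$$
The inner product has conditional mean zero and conditional variance at most $C\|\Sigma\|$. So the loss is $\mu_2-q_l^*+\|\tilde y-\hat y_0\|^2+o_P(1)$. This proves both claims. ∎

Apply Theorem 4.4 with regular strengths $\delta'$ tending to a regular $\delta$ from either side. This gives the formula for $\ell_{\mathsf{all}}$.

For (4.2), note that $\mu_2\mathbf 1$ is always a barrier and $\psi<\mu_2$. This gives the strict inequality. The constant estimator $\mu_1\mathbf 1$ attains $\mu_1^2\mathbf 1$, and $\psi\ge\mu_1^2$. This gives the last inequality. ∎

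## E Proof of Proposition 4.6

Put $\kappa^2=v^\top(\Gamma^{\rm or})^{-1}v$ and $a=(\Gamma^{\rm or})^{-1}v/\kappa^2$. Let
$$P_l=\vartheta\gamma_l^\top Bz,\qquad\lambda_l=\frac{\gamma_l^\top BJa}{\gamma_l^\top Bz}.$$
The $\lambda_l$ are not all equal, since $Ja$ is not parallel to $z$.

Consider the path with profile $z+hJa$ and target degree $\vartheta\{1-hb(\vartheta)\}$. The class averages $\bar A_l$ of the target's edges are sufficient, and their law does not depend on $n$. With $\vartheta$ revealed, the score at zero is
$$S_\vartheta=\delta\sum_l\pi_l\omega_l(\vartheta)(\bar A_l-P_l),\qquad\omega_l(\vartheta)=\{\lambda_l-b(\vartheta)\}\frac{P_l}{V(P_l)}.$$
Choose $b(\vartheta)$ to minimize its conditional variance. Then $\sum_l\pi_l\omega_lP_l=0$, and (2.1) gives $\mathbb ES_\vartheta^2=\kappa^{-2}$.

The score with $\vartheta$ hidden is $\mathbb E(S_\vartheta\mid\bar A)$. The conditional laws of $\bar A$ given $\vartheta$ are equivalent, and have independent nondegenerate coordinates. So this score has strictly smaller variance unless every $\omega_l$ is constant on the support of $G$.

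In that case we could choose $\omega_l>0>\omega_k$ and obtain
$$\omega_lV(P_l)/P_l-\omega_kV(P_k)/P_k=\lambda_l-\lambda_k.$$
The left side is strictly monotone in $\vartheta$, which is a contradiction.

The layers thus form an i.i.d. model, a fixed finite mixture of smooth exponential families, with Fisher information below $\kappa^{-2}$. Local asymptotic normality gives contiguity and (C.5) with some $\kappa'>\kappa$. The proof of (a) in Section C.4 now applies. ∎

## F Proof of Theorem 5.2

**Lemma F.1.** If Conjecture 5.1 holds for $G$ and $\lambda>\delta'$, then $q_{\rm AMP}(\lambda)\mathbf 1$ is a $\mathsf{poly}$-barrier at strength $\delta'$.

*Proof.* Choose a continuity point $\lambda'\in(\delta',\lambda)$ of the nondecreasing function $q_{\rm AMP}$, and put $q'=q_{\rm AMP}(\lambda')$. Let $\tilde\theta$ be a polynomial-time estimator at strength $\delta'$.

Up to scaling, the model in the conjecture is a body with all $Q_{lk}=1$. Split such a body of strength $\lambda'+\eta$ into strengths $\lambda'$ and $\eta$. From the first part compute two estimates.

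- Run Bayes AMP for a large fixed number of steps. By state evolution ([2]; see [20, Section 2.1]), its average squared error is at most $\mu_2-q'+\eta+o_P(1)$. The coordinate errors are bounded and exchangeable, so the same bound holds on each class.
- Rescale the entries and add noise to obtain a body from $\mathbb P_0$ of strength $\delta'$. This is possible because $\delta'Q_{lk}^2\le\lambda'$. Apply $\tilde\theta$.

Let $\mathcal V_l$ be spanned by the restrictions of these two estimates. Lemma A.2, whose proof also covers $Q_{lk}=1$, gives an estimator whose loss on class $l$ is at most
$$\min\{\operatorname{loss}_l(\tilde\theta),\ \mu_2-q'+\eta\}+o_P(1).$$
Clip this estimator and take expectations. The conjecture implies
$$\limsup_n\sum_l\pi_l\,\mathbb E\{\mu_2-q'-\operatorname{loss}_l(\tilde\theta)\}_+\le\eta+q_{\rm AMP}(\lambda'+\eta)-q'.$$
Let $\eta\to0$, and use $q'\le q_{\rm AMP}(\lambda)$. ∎

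Now take $G=G_\varepsilon$. Constants below do not depend on $\varepsilon$. Let $f_x$ be the density of $\mathrm N(\sqrt s\,x,1)$, so that
$$\psi(s)=\int\frac{(\mathbb E\,\vartheta f_\vartheta)^2}{\mathbb Ef_\vartheta}.$$
Apply Jensen's inequality to the reciprocal of the denominator. With independent copies $\vartheta,\vartheta',\vartheta''$,
$$\psi(s)\le\mathbb E\big[\vartheta\vartheta'e^{s(\vartheta-\vartheta'')(\vartheta'-\vartheta'')}\big]\le\mu_1^2e^s\le4\varepsilon^2e^s.\tag{F.1}$$
Keeping only the atom at $1$ in the numerator and applying Fatou's lemma gives, for fixed $s$,
$$\liminf_{\varepsilon\to0}\psi(s)/\varepsilon^2\ge\int f_1^2/f_0=e^s.\tag{F.2}$$

**Proof of (b).** Choose a regular $\delta'\in(\delta/2,\delta)$ and put $q=q^*(\delta')$. The inequality $\mathcal F_{\delta'}(q)\ge\mathcal F_{\delta'}(\mu_2\mathbf 1)$ and (D.1) give
$$\frac{\delta'}4\pi_l^2Q_{ll}^2(\varepsilon^2-q_l^2)\le\operatorname{Ent}(G_\varepsilon)\le C\varepsilon\log(1/\varepsilon).\tag{F.3}$$
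Hence $q_l\sim\varepsilon$ for all $l$, and $s=z^\top K_\delta(q)z\asymp\delta\varepsilon$. By (D.1) and the monotonicity of $\psi$,
$$\mu_2-\psi(s)\le2\operatorname{Ent}(G_\varepsilon)/s=o(\varepsilon).$$
Both factors in (4.1) are therefore asymptotic to their oracle values. Lemma D.1, Theorem 4.4(b) and (4.2) give the claim. ∎

**Proof of (c).** By (F.1), for small $\varepsilon$ the map $q\mapsto\psi(2\delta q)$ sends $[0,2\mu_1^2]$ into $[0,\mu_1^2e^{16\delta\varepsilon^2}]\subseteq[0,2\mu_1^2]$. Thus $q:=q_{\rm AMP}(2\delta)\sim\mu_1^2$.

Also $z^\top K_\delta(q\mathbf 1)z\le\delta q\to0$, so (F.1) shows that the factor $\psi$ in (4.1) is asymptotic to $\mu_1^2$. Lemma F.1 with $\delta'=3\delta/2$ and Theorem 4.4(a) give
$$\ell_{\mathsf{poly}}(\delta)/\ell_{\rm or}(\delta)\ge(1-o(1))\,\mu_2/\mu_1^2.$$
The matching upper bound is (4.2). ∎

**Proof of (a).** The function $\mathcal F_\delta$ increases strictly in $q_l$ on $[0,\mu_1^2]$, and its derivative tends to $-\infty$ as $q_l\uparrow\mu_2$. Its maximizers are therefore interior and satisfy
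$$q_l=\psi\Big(\delta\sum_k\pi_kQ_{lk}^2q_k\Big).$$
For regular $\delta$, put $\bar q=\max_lq_l^*(\delta)$ and $s=z^\top K_\delta(q^*(\delta))z$. Then
$$\bar q\le\psi(\delta\bar q)\le4\varepsilon^2e^{\delta\bar q},\qquad c\,\delta\bar q\le s\le\delta\bar q.\tag{F.4}$$

Let $\delta_c$ be the infimum of the regular $\delta$ with $\bar q>\varepsilon^{3/2}$. If $\delta\le\varepsilon^{-1}$, then $\delta\bar q\le1$ and so $\bar q\le11\varepsilon^2$. For regular $\delta\asymp\varepsilon^{-3/2}$, (F.3) gives $\bar q\sim\varepsilon$. Hence $\delta_c\in[\varepsilon^{-1},\varepsilon^{-3/2}]$ for small $\varepsilon$.

At regular $\delta<\delta_c$ we have $s\le1$, so $\psi(s)\le11\varepsilon^2$. At regular $\delta>\delta_c$, monotonicity gives $\bar q>\varepsilon^{3/2}$. Then (F.4) forces $s\ge c\log\{1/(4\sqrt\varepsilon)\}$. By (F.2) and the monotonicity of $\psi$, the ratio $\psi(s)/\varepsilon^2$ tends to infinity, uniformly over such $\delta$.

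Thus the first factor in (4.1) jumps at $\delta_c$ by a ratio tending to infinity, and the second factor does not decrease. Finally, $\ell_{\mathsf{all}}$ is nonincreasing because noise can always be added. Its one-sided limits may therefore be computed along regular strengths, where Theorem 4.5 applies. ∎
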